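# Rounding Phragmén's Fractional Rule for All Committee Sizes at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** For any one committee size, Phragmén's fractional rule can be rounded to a lottery over committees that satisfy proportionality for solid coalitions (PSC) with the Hare quota. We ask whether the committees for different sizes can be the prefixes of one random ranking. This is always possible for two sizes, but not always for three. For all sizes up to $H$, there are instances in which every ex-ante proportional random ranking leaves a solid coalition $\Omega(\log H)$ seats short in some outcome. Our main result is that a polylogarithmic loss always suffices. Every instance has a random ranking that matches the probabilities of the fractional rule exactly at every size and never leaves a solid coalition more than $O(\log^{10}H)$ seats short at a size up to $H$.

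## 1 Proportionality and Nested Lotteries

Proportionality for solid coalitions (PSC) [Dummett, 1984] is the classical fairness requirement for committee elections with ranked ballots. If a group of voters ranks some set of candidates above all others, this set must receive the group's share of the seats, rounded down. A lottery can also remove the rounding error in expectation. Peters [2024] showed that *Phragmén's fractional rule* (PFR) gives both guarantees. It satisfies an ex-ante version of PSC, and it can be implemented by a lottery over PSC committees. It is also candidate monotone: moving a candidate up on a ballot never lowers that candidate's chance of election.

This construction holds a separate lottery for each committee size. Often, however, the size is not known when the lottery is drawn, for instance when a party orders its list before learning how many seats it has won. What is needed then is a random *ranking*, whose first $k$ candidates form the committee of size $k$. PFR looks well suited to this, since its probabilities only grow with $k$. We therefore ask: *can PFR be rounded for all committee sizes at once, so that the committees are nested and still proportional?*

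#### Our Contribution

Throughout, ballots are strict and complete, and PSC refers to the Hare quota.

First, we show that the exact answer is no. Any two sizes can be nested (Theorem 3), but for three sizes no lottery need satisfy both ex-ante and ex-post PSC (Theorem 4). For all sizes up to $H$, ex-ante PSC can force an ex-post loss of $\Omega(\log H)$ seats (Theorem 5). This order is tight for instances in which no candidate is ranked first by more than a $1/H$ fraction of the voters (Theorem 6).

Second, we show that the answer is yes up to $O(\log^{10}H)$ seats, on every instance and with exactly the probabilities of PFR (Theorem 7). The bound does not depend on the number of voters or candidates. The resulting rule is candidate monotone, committee monotone in every outcome, and satisfies ex-ante PSC at every size. We also derive consequences for apportionment.

#### Related Work

The closest work is that of Peters [2024], which treats one size. Aziz et al. [2024] construct a deterministic ranking all of whose prefixes satisfy PSC, and Kwacz et al. [2026] extend their rule to feasibility constraints. A deterministic rule cannot satisfy ex-ante PSC. Combinations of ex-ante and ex-post guarantees for one size have also been studied for approval and additive preferences [Aziz et al., 2023; Avramidis et al., 2026].

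In apportionment, Gölz et al. [2022] combine exact expected shares, ex-post quota and house monotonicity. Their guarantees concern single parties, and we add a guarantee for all solid coalitions of parties. Schmidt-Kraepelin et al. [2025] obtain lower quota and house monotonicity for a hierarchy of groups, using deterministic methods.

Several of our tools are borrowed. The tokens of Lemma 2 abstract the group voters in the proof of Peters [2024], which in turn follows Aziz and Lee [2022]. Theorem 5 adapts the Riesz product proof by Halász [1981] of the discrepancy theorem of Schmidt [1972]. Rounding by repeatedly moving to a vertex of a polytope with few equations goes back to Beck and Fiala [1981].

## 2 Preliminaries

#### Notation

Let $[t]=\{1,\dots,t\}$. An instance consists of voters $N=[n]$ with strict rankings of a set $C$ of $m$ candidates. For nonempty $S\subseteq C$, the *solid coalition* $N_S$ is the set of voters who rank all of $S$ above all of $C\setminus S$. Its share of $k$ seats is $\ell_S(k)=k|N_S|/n$. Given an output ranking, $W_k$ denotes the set of its first $k$ candidates.

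#### Proportionality

**Definition 1.** A committee $W$ of size $k$ satisfies *PSC up to $\Delta$ seats* if
$$|W\cap S|\ge\min(|S|,\lfloor \ell_S(k)\rfloor)-\Delta\quad\text{for all }S.$$
For $\Delta=0$ it satisfies *PSC*. A random committee $W$ of size $k$ satisfies *ex-ante PSC* if $\mathbb E|W\cap S|\ge\min(|S|,\ell_S(k))$ for all $S$.

#### Phragmén's Fractional Rule

Every candidate has one unit of mass. From time $0$ to time $m$, each voter eats her favorite unfinished candidate at speed $1/n$. Let $p_c(t)$ be the amount of $c$ eaten by time $t$, and let $e_c$ be the time at which $c$ is finished. For size $k$, PFR assigns probability $p_c(k)$ to $c$. A random committee with these inclusion probabilities *implements PFR*.

**Theorem 1** (Peters, 2024)**.** *For each $k$, the probability $p_c(k)$ does not decrease when a voter moves $c$ up. Every implementation of PFR satisfies ex-ante PSC, and some implementation uses only PSC committees.*

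The following fact is immediate from the definition.

> $(\ast)$ For every $S$ and $k$, either $p_c(k)=1$ for all $c\in S$, or the voters in $N_S$ eat exactly $\ell_S(k)$ from $S$ by time $k$.

In the first case every implementation elects all of $S$, so our proofs only need to treat the second.

#### Payments and Tokens

A *payment system* specifies nonnegative amounts that voters pay for finitely many objects, each of which belongs to a candidate. A payment is *internal* to $S$ if its payer is in $N_S$ and its object belongs to a candidate in $S$. Let $\operatorname{val}(S)$ be the total of these payments. A *token* is a collection of fractions of payments. It lies *inside* $S$ if all its objects belong to candidates in $S$.

**Lemma 2.** *For every $\kappa>0$, a payment system can be cut into tokens of total amount $\kappa$ each, and a remainder smaller than $\kappa$, such that the following holds for every $S$.*

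*(a) More than $\operatorname{val}(S)/\kappa-1$ tokens lie inside $S$.*

*(b) Suppose we drop the remainder and redirect each payment in a token to objects of the same token, keeping its payer. Then $\operatorname{val}(S)$ falls by less than $\kappa$.*

*Proof.* Go through the nonempty sets $T\subseteq C$ in order of nondecreasing size. While the unused payments internal to $T$ total at least $\kappa$, form a token from them. All payments are internal to $C$, so the remainder is smaller than $\kappa$.

Fix $S$. Just after $S$ is processed, less than $\kappa$ of its internal payments is unused. Each used part lies in a token formed at a set $T$ with $|T|\le|S|$. Both $T$ and $S$ are prefixes of the payer's ballot, so $T\subseteq S$ and the token lies inside $S$. Both claims follow. ∎

## 3 Two Sizes and Three Sizes

We first determine how many sizes can be nested without any loss.

**Theorem 3.** *For every instance and all $k<k'\le m$, there are random committees $W\subseteq W'$ of sizes $k$ and $k'$ that both implement PFR and always satisfy PSC.*

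*Proof.* Regard the amounts eaten during $[0,k]$ and during $[0,k']$ as two payment systems whose objects are the candidates. Lemma 2 with $\kappa=1$ cuts them into $k$ and $k'$ tokens.

We build a flow with nodes $c^{\rm in},c^{\rm out}$ for each candidate $c$. The source sends one unit to each token of the first system, and each such token sends $c^{\rm in}$ the amount it pays for $c$. The source also sends $p_c(k')-p_c(k)$ directly to $c^{\rm in}$. The arc from $c^{\rm in}$ to $c^{\rm out}$ carries $p_c(k')$. From $c^{\rm out}$, the flow goes to the tokens of the second system according to their payments for $c$, and each of these sends one unit to the sink.

Every arc carries at most one unit. By the integrality of flow polytopes, this flow is the expectation of a random $0/1$ flow. Let $W$ contain the candidates fed by a token of the first system, and let $W'$ contain those whose middle arc is used. These sets are nested and have the required sizes and probabilities. Within each system, every token is matched to a different one of its candidates. Thus PSC follows from $(\ast)$ and Lemma 2(a). ∎

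**Theorem 4.** *There is an instance with twelve voters and five candidates in which no random committees $W_2\subseteq W_3\subseteq W_4$ of sizes $2,3,4$ all satisfy both ex-ante PSC and, in every outcome, PSC.*

*Proof.* Consider the following ballots:

- $3\times\quad a\succ b\succ c\succ d\succ e$
- $1\times\quad b\succ a\succ c\succ d\succ e$
- $2\times\quad c\succ a\succ b\succ d\succ e$
- $3\times\quad d\succ e\succ a\succ b\succ c$
- $3\times\quad e\succ d\succ a\succ b\succ c$

For $k\le4$, ex-ante PSC for singletons forces the probabilities $\frac{k}{12}(3,1,2,3,3)$. Hence $W_4$ always contains $a,d,e$, and so never contains both $b$ and $c$. By PSC, $W_3$ contains at least one of $a,b$. The expected number is one, so it always contains exactly one.

With probability $1/12$ we have $b\in W_3\setminus W_2$. In this event $a\notin W_3$ and $c\notin W_4$, so $W_2$ contains none of $a,b,c$. This violates PSC for the first six voters. ∎

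## 4 A Logarithmic Loss Is Necessary

With more sizes, the loss becomes unbounded. The next theorem applies to every ex-ante proportional lottery, whether or not it comes from PFR.

**Theorem 5.** *Let $H=2^d$ with $d\ge1$. There is an instance with $n=m=4H$ and distinct first choices such that the following holds. If a random ranking satisfies ex-ante PSC at every size $k\le H$, and always satisfies PSC up to $\Delta$ seats at these sizes, then $\Delta\ge d/640-1$.*

*Proof.* Voter $i$ ranks $c_i$ first and the other candidates in order of their indices. Thus the first $v$ voters are solid for $S_v=\{c_1,\dots,c_v\}$. Ex-ante PSC for singletons forces $\Pr[c_i\in W_k]=k/n$. Consequently,
$$F(k,v)=|W_k\cap S_v|-kv/n$$
has expectation zero at every point of the grid $[H]\times[n]$. Write $\langle f,g\rangle$ for the average of $fg$ over this grid, and fix an outcome with $\langle F,1\rangle\le0$. It suffices to show that $\min F\le-d/640$.

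Mark the $H$ points $(s,i)$ for which $c_i$ is in position $s\le H$. A *dyadic interval* has the form $\{a2^j+1,\dots,(a+1)2^j\}$. For such an interval $I$ of length at least two, let $h_I$ be $-1$ on its first half, $+1$ on its second half, and zero elsewhere. For a dyadic rectangle $R=I\times J$, let $h_R(k,v)=h_I(k)h_J(v)$.

The count $|W_k\cap S_v|$ is the sum of $\mathbf 1[k\ge s]\,\mathbf 1[v\ge i]$ over the marked points. Such a term is orthogonal to $h_R$ unless $(s,i)\in R$. Also, $\sum_k k\,h_I(k)=|I|^2/4$. Hence, if $R$ contains no marked point,
$$\langle F,h_R\rangle=-\frac{|R|^2}{16Hn^2}.\tag{1}$$

For $j\in[d]$, partition the grid into $2H$ dyadic rectangles of shape $2^j\times 2H/2^j$. At least $H$ of them contain no marked point. Let $f_j$ be the sum of $h_R$ over these. By (1), $\langle F,f_j\rangle\le-1/64$.

Now take $j_1<\dots<j_r$ with $r\ge2$. On each dyadic rectangle $R$ of shape $2^{j_1}\times2H/2^{j_r}$, the product $f_{j_1}\cdots f_{j_r}$ is either zero or $\pm h_R$. In the latter case $R$ contains no marked point. So the product has average zero, and (1) gives
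$$|\langle F,f_{j_1}\cdots f_{j_r}\rangle|\le 2^{-(j_r-j_1)}/32 .$$

The function $\Psi=\prod_{j\in[d]}(1+f_j/5)$ is therefore nonnegative with average one. Expanding it and grouping the products by $j_1$ and $\delta=j_r-j_1$, we obtain
$$\min F\le\langle F,\Psi\rangle\le-\frac d{320}+\frac{d}{25\cdot32}\sum_{\delta\ge1}\Big(\frac65\Big)^{\delta-1}2^{-\delta}=-\frac d{640}.\qquad∎$$

In this instance no candidate is finished before time $H$. For such instances the logarithm is the right order.

**Theorem 6.** *Suppose that no candidate is ranked first by more than $n/H$ voters. Then there is a random ranking that, at every size $k\le H$, implements PFR and always satisfies PSC up to $2\lceil\log_2H\rceil+1$ seats.*

*Proof.* We first prove a claim. Let $X$ be a set of $h$ candidates with a payment system that pays exactly one for each. Then $X$ has a random order in which each candidate's position is uniform, and in which the first $k$ positions always contain at least $\operatorname{val}(S)k/h-2\lceil\log_2h\rceil$ members of $S$, for all $k\le h$ and all $S$.

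This is clear for $h=1$. Otherwise, let $h_1=\lceil h/2\rceil$ and $h_2=\lfloor h/2\rfloor$. For $j=1,2$, scale the payments by $h_j/h$ and cut them into $h_j$ unit tokens. The matrix of payments from tokens to candidates is doubly stochastic, so it is the expectation of a random perfect matching. Redirect each token's payments to its matched candidate.

This splits $X$ into $X_1$ and $X_2$, and each candidate joins $X_j$ with probability $h_j/h$. By Lemma 2(b), the value of $S$ in $X_j$ is at least $\operatorname{val}(S)h_j/h-1$. Order both sets recursively and put $X_1$ first. Since $|X_1\cap S|$ is at least the value of $S$ in $X_1$, the claim follows by induction.

Now cut the amounts eaten during $[0,H]$ into $H$ unit tokens. Match them to distinct candidates at random, with the payments as edge probabilities, and redirect the payments as before. This gives a set $X$ with $\Pr[c\in X]=p_c(H)$ and $\operatorname{val}(S)\ge\ell_S(H)-1$. Apply the claim to $X$ and append the other candidates. By the assumption on first choices, $\Pr[c\in W_k]=p_c(H)k/H=p_c(k)$. ∎

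## 5 A Random Ranking for Every Instance

We now come to our main result.

**Theorem 7.** *For every instance and every $2\le H\le m$, there is a random ranking that implements PFR at every size and, in every outcome, satisfies PSC up to $O(\log^{10}H)$ seats at every size $k\le H$. The implied constant is absolute.*

Taking $H=m$ and using Theorem 1, we obtain a candidate monotone lottery over rankings that satisfies ex-ante PSC and loses $O(\log^{10}m)$ seats ex post.

The proof of Theorem 6 does not extend, because candidates are in general eaten at different times and at changing speeds. Nor can we expect much freedom from an arbitrary doubly stochastic matrix: one supported on a single cycle has only one decomposition into rankings. The property of PFR that we use is that voters never leave an unfinished candidate, so the speed at which a candidate is eaten never decreases before that candidate is finished.

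#### The Rounding Process

Let $q=\lceil\log_2H\rceil+1$, $K=C_0q$ and $\varepsilon=1/K$, where $C_0$ is a sufficiently large absolute constant. Whenever an $O(\cdot)$ expression displays $K$, its hidden constant is independent of $C_0$.

The matrix $x_{cs}=p_c(s)-p_c(s-1)$, with a row for each candidate and a column for each position, is doubly stochastic. Starting from $y=x$, we modify $y$ by *random steps* that keep it doubly stochastic and preserve its conditional expectation. In particular, zero entries stay zero. At the end we draw a ranking from a Birkhoff–von Neumann decomposition of $y$. This ranking implements PFR at every size.

Call $c$ *secured for $k$* if its row vanishes after position $k$. Then $c\in W_k$ whatever happens later. Our task is to secure enough members of every set $S$.

#### Hubs

A *hub* consists of a vector $b\in\mathbb R_{\ge0}^m$, a position $z$ with
$$\sum_{s<z}b_s\le\varepsilon\sum_{s\ge z}b_s,$$
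and finitely many *atoms* $(c,\alpha,w)$, each with a *start* $\alpha\le z$ and a *weight* $w$. The atom contributes $wb_s$ to entry $(c,s)$ for every $s\ge\alpha$.

The positions $s\ge z$ form the *core*. The *mass* of an atom or hub is the sum of its contributions, and atoms of mass zero are deleted. The *load* of a hub at $s$ is its contribution to column $s$. Any subset of a hub's atoms, with its own copy of $b$, is again a hub.

We write $y$ as a nonnegative matrix $D$ plus the contributions of some hubs. To *discard* mass is to transfer it to $D$, which does not change $y$.

To define the initial hubs, let $L_c=\min(\lceil e_c\rceil,H+1)$. Row $c$ of $x$ is nondecreasing on $[L_c-1]$. Put its later entries into $D$. Following the binary expansion of $L_c-1$, partition $[L_c-1]$ into dyadic intervals of decreasing length. If $I$ is one of these, then $L_c$ lies in the next dyadic interval $I^+$ of the same length. On $I$, the row is a nonnegative combination of indicator vectors of suffixes of $I$, and each term becomes an atom.

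For each $I$, group the atoms of all candidates by the value of $\lfloor\log_{1+\varepsilon}(\text{suffix length})\rfloor$. Each group is a hub: $b$ is the indicator of its longest suffix, and the core starts where its shortest suffix starts. There are $O(q^2)$ initial hubs for each $I$. An initial hub and all hubs later split from it form a *family*.

#### Accounts

Fix a family with interval $I$. Its entries $(c,s)$ satisfy $s\in I$ and $L_c\in I^+$. We define two kinds of *boxes* of entries:

- for each dyadic $J\subseteq I$, the entries with $s\in J$;
- for each dyadic $J\subseteq I^+$, the entries with $L_c\in J$.

Each entry lies in at most $2q$ boxes. For $k\le H$, the entries with $s\le k<L_c$ are partitioned by a set $\mathcal Q_k$ of at most $q$ boxes. This set is empty unless $k\in I\cup I^+$. Thus, for each $k$, it is nonempty for only $O(q^3)$ families.

Each box $Q$ has its own payment system, with values $\operatorname{val}_Q(S)$. Its objects are the family's atoms, and the payments for an atom never exceed that atom's mass in $Q$. Initially, each contribution to an entry $(c,s)$ is paid in full by the voters, in proportion to how much of $c$ they eat during $[s-1,s]$.

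An operation *costs* a family $\lambda$ if it lowers each of its values $\operatorname{val}_Q(S)$ by at most $\lambda$. Cutting an atom into parts is free, since we can divide its payments proportionally in each box. Discarding mass $\lambda$ costs $\lambda$.

#### Three Operations

**Trimming.** Take a hub of mass $\mu$, and let $r=\lceil\mu/K\rceil$ and $B=\sum_{s<z}b_s$. Group the starts by the value of $\lfloor (r/B)\sum_{\alpha\le s<z}b_s\rfloor$, using a single group if $B=0$. Raise each start to the largest one in its group. At most $r+1$ distinct starts remain, and the mass cut off is at most $\varepsilon\mu/r\le1$.

**Changing weights.** Take some atoms of a hub, of total mass $\mu$, and rescale each such atom $a$ by a factor $\lambda_a\ge0$. We impose two kinds of *side equations*.

First, the total weight at each start is preserved. Hence all loads of the hub are preserved, and so is the total mass of the rescaled atoms.

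Second, in each box we cut the payments for these atoms into tokens of size $\kappa=2qK$. For each token $\tau$ we require
$$\sum_a\lambda_a\tau(a)=\kappa,\tag{2}$$
where $\tau(a)$ is the amount that $\tau$ pays for $a$. There are at most $2q\mu/\kappa=\mu/K$ such equations. After rescaling, we drop the remainder and distribute each payment in $\tau$ over the atoms in the proportions $\lambda_a\tau(a)/\kappa$. No atom is overpaid, and by Lemma 2(b) the cost is $\kappa=O(q^2)$.

**Changing loads.** Take some positions at which a hub has positive load, and vary $b_s$ at these positions. Divide them into consecutive blocks, closing a block when its load reaches $K$ or when a start or $z$ separates it from the next chosen position. The side equations require that the sum of $b_s$ over each block is preserved.

Then the mass of each atom is preserved, as is the condition on the core. An interval of positions cuts at most two blocks, each of load at most $K+1$. So reducing payments where necessary costs $O(K)$.

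In a *move*, some hubs change weights, some **other** hubs change loads, and the positive entries of $D$ may vary. As no hub does both, $y$ is an affine function of the variables. Nonnegativity, the row and column sums, and the side equations define a polytope containing the current point. The move goes to a random vertex whose expectation is that point, so it is a random step.

To describe the result, consider the bipartite graph on candidates and positions whose edges are the positive entries of $D$. Attach each atom to its candidate and each positive load to its position, and call these *terminals*. A move can split the components of this graph but cannot merge them. In every component,
$$\text{total atom mass}-\text{total load}=\#\text{candidates}-\#\text{positions}.\tag{3}$$

**Lemma 8.** *After a move with $E$ side equations, at most $2E$ of the terminals that were allowed to vary share a component with another such terminal.*

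*Proof.* Given the side equations, each row equation involves only $D$ and the masses of the varying atoms in that row. Likewise, each column equation involves only $D$ and the varying loads in that column.

A component with $d\ge2$ varying terminals admits $d-1$ linearly independent perturbations that preserve these equations: join one terminal to each of the others by a path, and alternate signs along it. If there were more than $E$ such perturbations in total, a nonzero combination would also preserve the side equations. This is impossible at a vertex. Hence $\sum(d-1)\le E$ over these components, and so $\sum d\le2E$. ∎

#### Securing Candidates

An atom is *complete* if all other mass in its row lies before its start and belongs to no atom. For example, an atom of mass one is complete. The next lemma turns payments for complete atoms into secured candidates.

**Lemma 9.** *Suppose that all atoms of a hub are complete. By random steps that alter only the contribution of this hub, we can achieve the following for all $k\le H$ and all $S$. The number of the hub's candidates $c\in S$ that have $L_c>k$ and are secured for $k$ is at least*
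$$\sum_{Q\in\mathcal Q_k}\operatorname{val}_Q(S)-O(q^5),$$
*where the values count the payments for this hub's atoms before these steps.*

*Proof.* Identify the positions with consecutive subintervals of $(0,1]$ whose lengths are proportional to $b$. Each atom is then a constant density on an interval ending at $1$. The core has length at least $1/2$ and the hub has mass at most $H$, so the total density is at most $2H$. We will preserve the total density at every point and the mass of every atom.

We proceed through levels $j=0,\dots,q$. The *cells* of level $j$ are the intervals $(i2^{-j},(i+1)2^{-j}]$. At level $j$, each atom consists of a frozen part, possibly followed by a *tail*. The tail is a constant density on a suffix of one cell.

To pass to the next level, cut each tail that crosses the midpoint of its cell into a left and a right piece. Call the atom *undecided* while both pieces have positive mass and are not frozen. We repeat the following round until no atom is undecided.

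In each cell, let $\mu$ be the total mass of the pieces of undecided atoms.

- If $\mu<K^2$, freeze all these pieces.
- Otherwise, freeze the left pieces shorter than $1/(2H)$, which have total mass at most one. Round the lengths of the other left pieces down to integer powers of $1+K^2/\mu$ by freezing their beginnings. This freezes mass at most $K^2$ and leaves $O(q\mu/K^2)=O(\mu/K)$ distinct lengths.

Next, in all cells at once, let each undecided atom shift mass between its two pieces. Preserve the total mass of the left pieces of each length in each cell, so that the total density is unchanged. Also impose the token equations (2), with the pieces as objects. Go to a random vertex whose expectation is the current point.

There is one variable for each undecided atom, so the number of atoms still undecided is at most the number of equations. This number is $O(1/K)$ times the previous undecided mass. Each atom has mass at most one, so the undecided mass at least halves. A level therefore takes $O(q)$ rounds, and the mass frozen in one cell during that level is $O(q^3)$. All levels together cost $O(q^2\kappa)=O(q^4)$.

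Now fix $k$, and let $u\in[0,1]$ separate the positions up to $k$ from the later ones. Consider the atoms that end up with mass on both sides of $u$. If part of an atom was frozen in some cell, all of the atom's mass to the right of that part lies in the same cell. So the mass of these atoms to the left of $u$ was frozen in cells that have $u$ in their interior, or lies in such a cell of level $q$. There is at most one such cell per level, and a cell of level $q$ has mass at most one. Hence this mass is $O(q^4)$.

Every other atom with mass to the left of $u$ lies entirely there. By completeness, its candidate is secured for $k$. The boxes in $\mathcal Q_k$ are disjoint, so they pay at most one for such a candidate, and they pay only for candidates with $L_c>k$. Summing the cost over these at most $q$ boxes proves the lemma. ∎

To *retire* a hub of complete atoms, we apply Lemma 9 and then transfer its mass to $D$. Its candidates have no atoms afterwards, so no candidate is retired twice. It remains to make almost all of the mass in the hubs complete.

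#### Completing Atoms

**Lemma 10.** *Suppose that each family has at most one hub, and that each hub has mass at least $K$. By random steps we can reduce the total mass of the hubs to at most $19/20$ of its value, so that each family again has at most one hub. In each family, $O(q)$ hubs are retired, and all other operations together cost $O(q^3)$.*

*Proof.* Trim every hub and discard the mass cut off. Let $\mu$ be the remaining total mass. There are $O(\mu/K)$ hubs, and any move on these hubs has $O(\mu/K)$ side equations.

Make one move in which all weights vary, and then one in which all loads vary. By Lemma 8, all but $O(\mu/K)$ atoms now lie in a component with no other atom and at most one load. By (3), such an atom either has mass one, or its component contains a load equal to its mass. In the second case we call the atom and the load a *link*.

A link is *external* if its atom and load belong to different hubs. It is a *core link* if they belong to the same hub and the load is at a core position. The remaining links have total mass at most $\varepsilon\mu$. As $K$ is large, one of the following cases applies.

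**Case 1: the atoms of mass one have total mass at least $\mu/4$.** In each hub, split off these atoms and retire them.

**Case 2: the external links have total mass at least $\mu/4$.** Color the hubs red and blue so that the links with a red atom and a blue load have total mass at least $\mu/16$. Such a coloring exists, because a uniformly random one achieves this in expectation. Make a move in which exactly the atoms and loads of these links vary.

If one of these atoms ends with mass strictly between zero and one, then by (3) it still shares a component with its load. By Lemma 8, this happens to $O(\mu/K)$ atoms. The total mass of the varying atoms is preserved, so atoms of mass one now have total mass at least $\mu/20$. Retire them.

**Case 3: the core links have total mass at least $\mu/4$.** A hub cannot change weights and loads in the same move, so we have to split it. To keep the number of hubs small, we let the atoms completed in one round absorb the changes of the later rounds.

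In each hub $A_0$, choose a set $A_1$ of atoms of core links. Its mass should be at most a quarter of the mass of that hub's core links, and within one of this bound. Over all hubs, the chosen mass is at least $\mu/16-O(\mu/K)\ge\mu/20$. We will retire or discard all of it, treating one hub at a time.

Let $\nu_i$ be the mass of $A_i$ on the core, and let $\rho_i=\nu_i/\nu_{i-1}$. Then $\rho_1\le(1+\varepsilon)/4\le1/2$. Round $i\ge1$ is as follows.

1. Split $A_{i-1}$ into the hubs $A_i$ and $B_i=A_{i-1}\setminus A_i$. If $\nu_i<K^2$, set $A_i$ aside and stop.
2. Trim $A_i$ and set the mass cut off aside.
3. Make a move in which all weights of $A_i$ vary, and the loads of $B_1,\dots,B_i$ vary at the positions of the links of $A_i$.
4. Call an atom of $A_i$ *done* if its mass and the mass trimmed from it in these rounds sum to one. Let $A_{i+1}$ consist of the atoms of $A_i$ that are not done.

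Mass that is set aside stays fixed, and is discarded only after all hubs have been treated. Done atoms are complete. Note also that steps 2 and 3 do not change the loads of $A_i$ on the core.

We claim that $\nu_i$ decreases geometrically. For an atom $a\in A_i$, let $s_a$ be the position of its link, and let $u_a$ be its mass plus the mass trimmed from it in these rounds. Trimmed mass comes from loads outside the core, so none of it lies in a column of the component of a core link. Thus (3), summed over the original component of $a$, shows that $u_a$ always equals the total load of $A_i,B_1,\dots,B_i$ at $s_a$.

Let $\sigma_a$ be the load of $A_i$ at $s_a$. On the core, the loads of $A_i$ are $\rho_i$ times those of $A_{i-1}$. So at the beginning of round $i$,
$$\sigma_a\le\rho_iu_a\qquad\text{and}\qquad U_i:=\sum_{a\in A_i}u_a\le(1+\varepsilon)\nu_i+i.$$
The varying loads are at core positions, which no start separates, and they total at most $U_i$. The move therefore has $O(i+U_i/K)$ side equations.

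After the move, consider an atom $a$ of $A_i$ whose component contains no varying load. The only load this component can contain is $\sigma_a$. By (3), with the trimmed mass included, the new value of $u_a$ is congruent to $0$ or $\sigma_a$ modulo one. So $a$ is done or has mass at most $\sigma_a$. Lemma 8 bounds the number of the other atoms, and hence
$$\nu_{i+1}\le\rho_iU_i+O(i+U_i/K).$$
Since $\nu_i\ge K^2$, this gives $\rho_{i+1}\le\rho_i+O(1/K)$ for $i\le3q$. For large $C_0$ we get $\rho_i\le3/4$ throughout the first $3q$ rounds. As $H(3/4)^{3q}<1$, the procedure stops within these rounds.

Finally, retire $B_2,B_3,\dots$, and keep $B_1$ as the family's hub. The family has undergone $O(q)$ changes of weights and $O(q^2)$ changes of loads, and has discarded mass $O(q^2)$. These cost $O(q^3)$ in total. The first two cases cost less. ∎

*Proof of Theorem 7.* Repeatedly discard all hubs of mass less than $K$ and apply Lemma 10. The initial mass of the hubs is at most $H$, so no hub remains after $O(q)$ applications. In each family, $O(q^2)$ hubs have been retired, and the other operations have cost $O(q^4)$. Draw a ranking from the final matrix. As noted above, it implements PFR at every size.

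Fix $k\le H$ and $S$. By $(\ast)$, we may assume that $N_S$ eats $\ell_S(k)$ from $S$ by time $k$. Let $d$ be the number of candidates $c\in S$ with $L_c\le k$. They are secured for $k$ from the start.

The voters in $N_S$ eat at least $\ell_S(k)-d$ from the other members of $S$ by time $k$. The amount they eat from these members is exactly the initial value of $\sum_{Q\in\mathcal Q_k}\operatorname{val}_Q(S)$, summed over all families. Only $O(q^3)$ families contribute. By Lemma 9, each of them turns its part of this sum into secured members of $S$, except for a loss of
$$q\cdot O(q^4)+O(q^2)\cdot O(q^5)=O(q^7).$$
These candidates are distinct and have $L_c>k$. Therefore $|W_k\cap S|\ge\ell_S(k)-O(q^{10})$ in every outcome. ∎

### 5.1 Party List Elections

Suppose now that voters rank parties, and that a party can receive any number of seats. Let $v_P$ be the fraction of voters who rank party $P$ first. For one house size $h$, Peters [2024] gives a lottery that satisfies PSC and awards $P$ either $\lfloor v_Ph\rfloor$ or $\lceil v_Ph\rceil$ seats, with expectation $v_Ph$. Gölz et al. [2022] obtain the last two properties together with *house monotonicity*, meaning that no party loses a seat as $h$ grows. Our results bound the price of asking for all of these together.

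**Corollary 11.** *For every party list election and every $H\ge2$, there is a random allocation of seats, house monotone in every outcome, with the following properties for all $h\le H$.*

1. *Each party $P$ receives $\lfloor v_Ph\rfloor$ or $\lceil v_Ph\rceil$ seats, and $v_Ph$ in expectation.*
2. *A set of parties that a fraction $v$ of the voters ranks above all other parties always receives at least $vh-O(\log^{10}H)$ seats.*

*In the worst case, the error in the second property must be $\Omega(\log H)$, even if the first property is required only in expectation.*

*Proof.* Replace each party by $H$ candidates, whom all voters rank consecutively and in the same order, and apply Theorem 7. At size $h$, PFR gives probability one to the first $\lfloor v_Ph\rfloor$ candidates of $P$, the fractional part of $v_Ph$ to the next, and zero to the rest. Both properties follow.

For the lower bound, read the candidates in Theorem 5 as parties. Its proof uses only the expected numbers of seats, and does not require different positions to hold different parties. ∎

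## 6 Conclusion

We asked whether the lotteries that implement PFR for different committee sizes can be combined into one random ranking. Exact PSC can be kept for two sizes but not always for three. For all sizes up to $H$, the smallest worst-case loss lies between $\Omega(\log H)$ and $O(\log^{10}H)$ seats. It is $\Theta(\log H)$ when no candidate is ranked first by more than $n/H$ voters.

We have not determined the correct power of the logarithm in general. The constants in Theorem 7 are large, so it is an asymptotic statement, and we make no claim about running time. Our lower bounds also rely on ex-ante PSC. They leave open whether a candidate monotone random ranking that gives up this property can satisfy exact PSC in every prefix.
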